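# Identifying Token Embeddings from Hellinger Geometry: Rigidity, Exceptions, and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax token predictor assigns each token a distribution over contexts. We ask whether the Hellinger distances between these distributions determine the token embeddings when the contexts, their distribution, and the encoder are all unknown. We answer by classifying every Hellinger isometry between exponential families of the same dimension. An isometry is affine except on blocks of the contextual representation that, given the remaining coordinates, are simple quadratic or Wishart. For discrete contexts, the only obstruction is a conditionally Poisson, binomial, or negative binomial coordinate. We also prove a stability bound for finite vocabularies and imperfect prediction. Apart from these exceptions, two accurate models with similar contextual geometry and a locally dense vocabulary have nearly affinely related embeddings, even if they share no context.

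## 1 Introduction

Wang (2026) showed that accurate token prediction ties distances between token embeddings to Hellinger distances between the distributions of contexts in which the tokens occur. That comparison involves two curvature constants, so it locates the embeddings only up to a bi-Lipschitz distortion. Many uses of embeddings need more. Analogies and linear maps between languages (Mikolov et al., 2013) depend on affine structure. Is that structure already fixed by the Hellinger distances?

Existing identifiability results start from much more information. Roeder et al. (2021) and Marconato et al. (2025) obtain linear equivalence of models with the same conditional distributions. Nielsen et al. (2026) and Picozzi (2026) give quantitative versions in terms of logit distance and predictive risk. All of these compare predictions on common contexts. In information geometry, Tojo and Yoshino (2026) show that an exponential family is determined by its Fisher metric together with its flat connection, but the connection is exactly the affine structure we want to recover. The Kullback–Leibler divergence reveals it through its asymmetry (Eguchi, 1983), which the Hellinger distance lacks. The Fisher metric alone is insufficient, since in dimension one all such metrics are locally isometric.

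Let $A$ be the cumulant function of the contextual representation. The fitted contextual distributions of tokens with embeddings $x$ and $y$ have squared Hellinger distance $1-e^{-J_A(x,y)}$, where

$$
J_A(x,y)=\frac{A(x)+A(y)}2-A\Big(\frac{x+y}2\Big).
$$

Our question is therefore the functional equation

$$
J_{\tilde A}(\phi(x),\phi(y))=J_A(x,y),\tag{1}
$$

in which $A$, $\tilde A$, and the correspondence $\phi$ are all unknown.

Our first result solves (1) in every dimension, without genericity or smoothness assumptions. Some nonaffine solutions are familiar. The square-root map takes the Poisson family to the Gaussian location family, and matrix inversion preserves the Jensen gap of $-\log\det$ (Sra, 2016). Theorem 1 shows that every nonaffine solution is assembled, by one explicit rule, from multivariate versions of such examples. This gives a necessary and sufficient condition for identifiability.

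Our second result concerns a finite vocabulary. Theorem 2 bounds the error of the best affine alignment between two models, almost linearly in the discrepancy between their Hellinger geometries. For bounded discrete representations, its constant is finite exactly when no exceptional block is present.

The proof borrows two ideas from complex geometry. The Jensen gap is a real form of the diastasis of Calabi (1953), and $\nabla A(x/2)$ plays the role of Bochner's coordinates. Competing affine structures are encoded as abelian algebras of symmetries, as in the study of tube realizations by Dadok and Yang (1985) and Fels and Kaup (2011). The link between quadratic variance and constant Hessian curvature appears in Molitor (2019), Tojo and Yoshino (2026), and Sakamoto (2026). Those three works start from a curvature condition. Here a single nonaffine isometry is shown to force a quadratic block.

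## 2 Rigidity of Hellinger Geometry

### 2.1 From Token Prediction to Hellinger Isometries

Consider the head $\hat p(v|X)\propto\exp(E_v^\top\Theta(X))$, where $v\in\mathcal V$ is a token, $X$ is a context, and $E_v,\Theta(X)\in\mathbb R^s$. Draw $X$ with probability proportional to $p(X)/\sum_v\exp(E_v^\top\Theta(X))$. Write $\Theta$ for the resulting random vector and put $A(x)=\log\mathbb E e^{x^\top\Theta}$. The fitted contextual distribution of $v$ is the exponential tilt of this law by $E_v$.

Let $\Gamma_h(v,w)$ be the squared Hellinger distance between the true contextual distributions of $v$ and $w$. Suppose the expected Kullback–Leibler prediction error is at most $\epsilon_p$ and every token has frequency at least $p_{\min}$. The proof of Theorem 1 in Wang (2026) shows that

$$
\Big|\sqrt{\Gamma_h(v,w)}-\sqrt{1-e^{-J_A(E_v,E_w)}}\Big|\le\sqrt{\epsilon_p/p_{\min}}.\tag{2}
$$

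Tildes refer to a second model, which may have a different context space. We first treat the limit in which prediction is exact and the embeddings fill an open set.

**Assumption 1.** The two models satisfy the following conditions.

1. Neither $\Theta$ nor $\tilde\Theta$ is concentrated on an affine hyperplane of $\mathbb R^s$. Their cumulant functions are finite on open convex sets $\Omega$ and $\tilde\Omega$.
2. The map $\phi:U\to\tilde\Omega$ satisfies (1) on a nonempty connected open set $U\subset\Omega$.

We call $\phi$ a *Hellinger isometry*. An *affine change* replaces $A(x)$ by $A(Mx+b)-A(b)+c^\top x$, with $M$ invertible. It tilts $\Theta$ and applies an affine map to it, and only reparametrizes the family of contextual distributions.

By Lemma 1 in the appendix, $\phi$ is analytic and preserves the Fisher metric. Affine changes therefore bring the models to *standard position*: $\phi(0)=0$, $D\phi(0)=I$, and both $\Theta$ and $\tilde\Theta$ have mean zero and identity covariance.

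### 2.2 Classification of Hellinger Isometries

Let $a$ and $\tilde a$ be analytic near the origin of a Euclidean space $W$, both of the form $\|u\|^2/2+O(\|u\|^3)$. The variance function $\Sigma$ of $a$ is defined by $\Sigma(\nabla a(u))=\nabla^2a(u)$. Define $\varphi$ by

$$
\nabla\tilde a(\varphi(u)/2)=\nabla a(u/2).\tag{3}
$$

We call $(a,\tilde a,\varphi)$ a *block* if $a\ne\tilde a$ and one of the following holds.

**(S) Simple quadratic block.** For one constant $\kappa$ and matrices $C_m,\tilde C_m$ linear in $m$,

$$
\Sigma(m)=I+C_m+\kappa mm^\top,\qquad \tilde\Sigma(m)=I+\tilde C_m+\kappa mm^\top.
$$

**(W) Wishart block.** The space $W$ is a simple Euclidean Jordan algebra of rank at least two, with unit $e$ and inner product $\gamma\operatorname{tr}(u\circ v)$, and

$$
a(u)=-\gamma\{\log\det(e-u)+\operatorname{tr}u\},\qquad \tilde a(u)=a(-u).
$$

In case (W), equation (3) gives $\varphi(u)=(e-u)^{-1}-e$. The basic example is the space of real symmetric matrices. The laws in (S) are the six families of Morris (1982) and their multivariate extensions (Casalis, 1996). In neither case is $\varphi$ affine: an affine $\varphi$ would be the identity, and (3) would give $a=\tilde a$.

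**Theorem 1.** *Let Assumption 1 hold in standard position. There are an orthogonal decomposition $\mathbb R^s=W_0\oplus\cdots\oplus W_K$ with $K\ge0$ and, for $1\le i\le K$, blocks $(a_i,\tilde a_i,\varphi_i)$ on $W_i$ and vectors $c_i\in W_0$, with the following properties. Subscripts on $x$, $\Theta$, and $\tilde\Theta$ denote components.*

1. *$\Theta_0$ and $\tilde\Theta_0$ have the same law.*
2. *Given $\Theta_0$, the vectors $\Theta_1,\dots,\Theta_K$ are independent, with cumulant functions $(1+c_i^\top\Theta_0)a_i$. The same holds for $\tilde\Theta$, with $\tilde a_i$ in place of $a_i$.*
3. *Near the origin,*

$$
\phi(x)=x_0+\sum_{i=1}^K\Big[\varphi_i(x_i)+\{a_i(x_i)-\tilde a_i(\varphi_i(x_i))\}c_i\Big].
$$

*Conversely, whenever properties 1 and 2 hold, the map in property 3 is a Hellinger isometry near the origin.*

The two models thus share a core $\Theta_0$. Any remaining coordinates are noise of a very special kind, in an amount that depends affinely on the core.

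Call $\Theta$ *exceptional* if, after an affine change, $\Theta=(Z,Y)$ with $\dim Y\ge1$ and

$$
\log\mathbb E[e^{u^\top Y}\mid Z]=\lambda(Z)a(u)
$$

near $u=0$, where $\lambda$ is affine and $a$ has the form in (S) or (W).

**Corollary 1.** *A model admits a nonaffine Hellinger isometry if and only if $\Theta$ is exceptional. Otherwise its Hellinger geometry determines both the embeddings and the law of $\Theta$ up to an affine change.*

### 2.3 Consequences for Discrete Contexts

Contexts in a language model form a countable set. This excludes the continuous blocks and reduces the criterion to a single coordinate.

**Corollary 2.** *Suppose $\Theta$ takes countably many values and is not concentrated on a hyperplane. It is exceptional if and only if there are affine coordinates $\Theta=(Z,Y)\in\mathbb R^{s-1}\times\mathbb R$ in which the law of $Y$ given $Z$ is*

$$
\mathrm{Poisson}(n(Z)),\qquad \mathrm{Binomial}(n(Z),p),\qquad\text{or}\qquad \mathrm{NegBinomial}(n(Z),p),
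$$

*with $n$ affine and $p\in(0,1)$ constant. In particular, if $\Theta$ lies on an ellipsoid and is not concentrated on two parallel hyperplanes, every Hellinger isometry is affine.*

The last statement covers encoders with exactly normalized output, such as the one in the experiments of Wang (2026). It places no condition on the context probabilities.

## 3 Alignment on a Finite Vocabulary

We now compare two fitted models of width $s$ on the same finite vocabulary.

**Assumption 2.** For some $B\ge1$, the following conditions hold.

1. The vectors $\Theta,\tilde\Theta,E_v,\tilde E_v$ have norm at most $B$. The covariances of $\Theta$ and $\tilde\Theta$ are at least $I/B$.
2. In each model, the prediction error is at most $\epsilon_p$ and all token frequencies are at least $p_{\min}$.
3. For all $v,w$, we have $|\Gamma_h(v,w)^{1/2}-\tilde\Gamma_h(v,w)^{1/2}|\le\epsilon_h$.
4. Every point of the unit ball is within $\delta$ of some $E_v$.

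The third condition is the only link between the models. The fourth concerns only the first model, and only part of its embedding space.

To measure the distance from an exception, let $\mathcal Q_r=[-r,r]^s$. For a smooth vector field $\xi$ and a smooth function $f$ on $\mathcal Q_r$, put

$$
\mathcal R_{\xi,f}(x,y)=(\xi(x)-\xi(y))^\top\nabla A\Big(\frac{x+y}2\Big)+f(x)-f(y).
$$

Let $\sigma_r$ be the largest number in $[0,1]$ such that, for all $\xi$ and $f$,

$$
\sigma_r\max_{\mathcal Q_r}\|D\xi\|\le\|\mathcal R_{\xi,f}\|_{C^1(\mathcal Q_r\times\mathcal Q_r)}.
$$

For given $r$, this number depends only on the law of $\Theta$.

**Theorem 2.** *If $\Theta$ is bounded, countably valued, and not concentrated on a hyperplane, then for every $r>0$, $\sigma_r>0$ if and only if $\Theta$ is not exceptional.*

*Moreover, there are $r,c>0$, depending only on $s$ and $B$, with the following property. If Assumption 2 holds, $\sigma_r>0$, and $0<\alpha<1$, then some invertible $M$ and some $b$ satisfy*

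$$
\max_{v\in\mathcal V}\|\tilde E_v-ME_v-b\|\le\frac{C}{\sigma_r}\left(\epsilon_h+\sqrt{\frac{\epsilon_p}{p_{\min}}}+e^{-c/\sqrt\delta}\right)^{\alpha},
$$

*where $C$ depends only on $s$, $B$, and $\alpha$.*

The bound holds for every token, including those outside the densely populated ball. Unlike a comparison through curvature constants, it leaves no fixed distortion as the errors vanish.

Some vocabulary term is necessary. Suppose the sums $E_v+E_w$ are distinct over unordered pairs, including $v=w$, and the closed support of $\Theta$ contains a ball. For every $\tilde E$ near $E$, the functions $g_{vw}=\exp((\tilde E_v+\tilde E_w)^\top\Theta/2)$ have a uniformly invertible Gram matrix. Hence some uniformly small $h$ in their span satisfies

$$
\mathbb E[(1+h)g_{vw}]=e^{A((E_v+E_w)/2)}\qquad\text{for all }v,w.
$$

Reweighting the contexts by $1+h$ gives a model with the perturbed embeddings $\tilde E$ and exactly the original Hellinger distances.

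## 4 Exact Illustration

For $s=1$, Theorem 1 says that nonaffine isometries occur precisely within three kinds of classes. The Gaussian and Poisson families form the class $\kappa=0$. The binomial family of size $n$ forms the class $\kappa=-1/n$. The gamma, negative binomial, and generalized hyperbolic secant families with shape $n$ form the class $\kappa=1/n$.

These exceptions can destroy analogies. If $\Theta$ is Poisson with mean one, then $J_A(x,y)=(e^{x/2}-e^{y/2})^2/2$. Take four tokens with $e^{E_v/2}=1,2,3,6$, so that $E_1+E_4=E_2+E_3$. The embeddings with $e^{\tilde E_v/2}=2,3,4,7$ have the same Hellinger distances, but the relation fails because $2\cdot7\ne3\cdot4$. Adding tokens does not help, since the shift extends to an isometry on the whole line.

## 5 Concluding Remarks

Pairwise contextual similarity determines the affine structure of a continuum of token embeddings, outside an explicit list of exceptions. It can therefore force linear alignment between models whose predictions cannot be compared context by context.

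The results have two limitations. The models must have equal width, and isometries onto curved subfamilies of a wider model are not classified. The density condition in Theorem 2 also requires at least of order $\delta^{-s}$ tokens, so that theorem is informative at fixed width and is not a quantitative guarantee for current large models.

## Appendix A: Proof

### A.1 Proof of Theorem 1

All functions and vector fields in this subsection are analytic and are considered near the origin.

**Sufficiency.** In case (S), put $m=\nabla a(u)$ and $m'=\nabla a(v)$. Then

$$
a(u+v)=a(u)+a(v)-\kappa^{-1}\log(1-\kappa m^\top m'),
$$

where the last term means $+m^\top m'$ if $\kappa=0$. This is the generating-function identity behind the polynomials of Meixner (1934) and Pommeret (1996).

To verify it, note that the $u$-gradient of the right side is $(m+m'+C_mm')/(1-\kappa m^\top m')$. This is symmetric in $m,m'$ because $C=\nabla^3a(0)$. The right side therefore depends only on $u+v$, and setting $v=0$ identifies it.

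The identity expresses $J_a(x,y)$ through $\kappa$, $\nabla a(x/2)$, and $\nabla a(y/2)$ alone. By (3), $\varphi$ carries $J_a$ to $J_{\tilde a}$. In case (W), the same conclusion follows from

$$
\det(X^{-1}+Y^{-1})=\frac{\det(X+Y)}{\det X\det Y},\qquad X=e-x,\quad Y=e-y.
$$

Let $A_0$ be the cumulant function of $\Theta_0$. By uniqueness of Laplace transforms, properties 1 and 2 are equivalent to

$$
A(x)=A_0(z(x))+\sum_ia_i(x_i),\qquad z(x)=x_0+\sum_ia_i(x_i)c_i,\tag{4}
$$

together with the corresponding formula for $\tilde A$, with the same $A_0$ and $c_i$. Writing $J_i=J_{a_i}(x_i,y_i)$, we obtain

$$
J_A(x,y)=\frac{A_0(z(x))+A_0(z(y))}2-A_0\Big(\frac{z(x)+z(y)}2-\sum_iJ_ic_i\Big)+\sum_iJ_i.
$$

The map in property 3 preserves $z$ and every $J_i$, so it satisfies (1). The argument also works with any constant in place of the $1$ in $1+c_i^\top\Theta_0$.

We prove necessity in five steps.

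**Step 1: a Lie algebra of symmetries.** Add a coordinate $t$, with unit vector $e_0$, and define

$$
\Lambda(t,x)=e^{t+A(x)},\qquad\tilde\Lambda(t,x)=e^{t+\tilde A(x)},\qquad\Phi(t,x)=\big(t+A(x)-\tilde A(\phi(x)),\phi(x)\big).
$$

From now on $x,y\in\mathbb R^{s+1}$. Equation (1) becomes

$$
\tilde\Lambda\Big(\frac{\Phi(x)+\Phi(y)}2\Big)=\Lambda\Big(\frac{x+y}2\Big).
$$

The Hessian $G=\nabla^2\Lambda$ is positive definite, with $G(0)=D\Phi(0)=I$ and $\nabla\Lambda(0)=e_0$.

Use the bracket $[\xi,\zeta]=D\xi\,\zeta-D\zeta\,\xi$. Under the componentwise bracket, the pairs of vector fields $X=(\xi,\eta)$ satisfying

$$
(\xi(x)+\eta(y))^\top\nabla\Lambda\Big(\frac{x+y}2\Big)=0\tag{5}
$$

form a Lie algebra. For each $T\in\mathbb R^{s+1}$, it contains

$$
\alpha_T=(T,-T),\qquad\beta_T=(\xi_T,-\xi_T),\qquad\text{where }\xi_T=(D\Phi)^{-1}T.
$$

The $\alpha_T$ commute with one another, as do the $\beta_T$. Let $\mathfrak g$ be the algebra they generate. It is stable under swapping $\xi$ and $\eta$. Differentiating (5) in $y$ at zero gives

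$$
G(x/2)\{\xi(x)+\eta(0)\}=-2D\eta(0)^\top\nabla\Lambda(x/2).\tag{6}
$$

Let $\mathfrak h=\{X\in\mathfrak g:\xi(0)=\eta(0)=0\}$, and write $N_X=D\xi(0)$ for $X\in\mathfrak h$. Differentiating (6) at zero gives $N_X=-D\eta(0)^\top$. By (6) and its swapped version, $N_X$ determines $X$. Thus $X\mapsto N_X$ is a faithful representation of $\mathfrak h$ whose image is closed under transposition.

The element $\nu_T=\alpha_T-\beta_T$ belongs to $\mathfrak h$. Its matrix is

$$
M_T=D^2\Phi(0)(T,\cdot),
$$

so $M_TS=M_ST$. Since swapping negates $\nu_T$, the matrix $M_T$ is symmetric.

**Step 2: separation of the blocks.** Let $V_0=\{T:M_T=0\}$, which contains $e_0$. For $T\in V_0$ we have $\alpha_T=\beta_T$, and this element commutes with all generators. Hence every field in $\mathfrak g$ is invariant under translations by $V_0$, and $N_XV_0=0$ for $X\in\mathfrak h$.

If $V_0=\mathbb R^{s+1}$, then $\Phi$ is the identity and the theorem holds with $K=0$. Otherwise write $V_0=\mathbb Re_0\oplus W_0$, and split $V_0^\perp$ orthogonally into irreducible $\mathfrak h$-modules $W_1,\dots,W_K$.

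Let $\mathfrak h_i$ be the ideal of $\mathfrak h$ that acts as zero on $W_i^\perp$. For $T\in W_i$ and $S\in W_j$ with distinct $i,j\ge1$, the vector $M_TS=M_ST$ lies in $W_i\cap W_j=0$. Thus $\nu_T\in\mathfrak h_i$.

We claim that $[X,\alpha_S]\in\mathfrak h_i$ whenever $X\in\mathfrak h_i$ and $S\in W_i^\perp$. This bracket has value $(N_XS,N_X^\top S)=0$ at the origin, so it lies in $\mathfrak h$. Its matrix $D^2\xi(0)(S,\cdot)$ therefore preserves $W_i^\perp$. On the other hand, (6) gives $G(x/2)\xi(x)\in W_i$, and $\xi(x)=O(\|x\|^2)$ on $W_i^\perp$. Hence $D^2\xi(0)$ maps $W_i^\perp\times W_i^\perp$ into $W_i$. It must vanish there, which proves the claim.

For $T\in W_i$ and $S\in W_j$ as above, $[\nu_S,\nu_T]\in\mathfrak h_i\cap\mathfrak h_j=0$. Expanding $[\beta_S,\beta_T]=0$ now yields

$$
[\nu_T,\alpha_S]=[\nu_S,\alpha_T]\in\mathfrak h_i\cap\mathfrak h_j=0.
$$

Thus $\xi_T$ depends only on $x_i$. Evaluating $[\xi_T,\xi_S]=0$ at $x\in W_i$ gives $M_S\xi_T(x)=0$ for all $S\in W_j$. The $W_j$-component of $\xi_T$ therefore lies in $V_0$, so it is zero.

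Let $\mathfrak g_i$ be generated by $\alpha_T,\beta_T$ with $T\in V_0\oplus W_i$. We have shown that its fields depend only on $x_i$ and take values in $V_0\oplus W_i$. Different $\mathfrak g_i$ commute, so $\mathfrak g=\sum_i\mathfrak g_i$. Moreover,

$$
X\in\mathfrak g_i,\quad\xi(0),\eta(0)\in V_0\quad\Longrightarrow\quad X-\alpha_{\xi(0)}\in\mathfrak h_i.\tag{7}
$$

Indeed, (6) at zero gives $\xi(0)+\eta(0)=-2D\eta(0)^\top e_0\in W_i\cap V_0=0$.

Applying (7) to the summands of an element of $\mathfrak h$ shows that $\mathfrak h=\bigoplus_i\mathfrak h_i$ and $\mathfrak h_i\subset\mathfrak g_i$. In particular, $\mathfrak h_i$ acts irreducibly on $W_i$. Inverting the block triangular matrix $(D\Phi)^{-1}$ and integrating also gives

$$
\Phi(x)=x_0+\sum_i\{\varphi_i(x_i)+\psi_i(x_i)\},\qquad\varphi_i\in W_i,\quad\psi_i\in V_0,\tag{8}
$$

where $x_0$ now denotes the $V_0$-component.

**Step 3: the conditional structure.** For $S,T\in W_i$, the bracket $[\nu_S,\alpha_T]$ has the form $(\zeta,\zeta)$ with $\zeta(0)=M_ST$. These values span $W_i$, because any $R\in W_i$ orthogonal to all of them has $M_R=0$.

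The local flows of these fields, and their compositions $f$, commute with translations by $W_i^\perp$ and satisfy

$$
\Lambda\Big(\frac{f(x)+f(y)}2\Big)=\Lambda\Big(\frac{x+y}2\Big).
$$

Compose flows whose initial velocities form a basis of $W_i$. By the inverse function theorem, the points $f(0)$ form a graph $\{u-\mathbf a_i(u):u\in W_i\}$, where $\mathbf a_i$ is $V_0$-valued and $O(\|u\|^2)$. Hence $\Lambda(z+u-\mathbf a_i(u))=\Lambda(z)$ for $z\in W_i^\perp$. Applying this for each $i$, and then using (8), we get

$$
\Lambda(x)=F\Big(x_0+\sum_i\mathbf a_i(x_i)\Big),\qquad\tilde\Lambda(x)=F\Big(x_0+\sum_i\tilde{\mathbf a}_i(x_i)\Big).\tag{9}
$$

Here $F=\Lambda|_{V_0}$ and $\tilde{\mathbf a}_i\circ\varphi_i=\mathbf a_i-\psi_i$.

Since $\nabla F$ is injective, two translates of $F$ agree only if the translations agree. The midpoint identity for $\Phi$ therefore implies

$$
\tilde{\mathbf a}_i\Big(\frac{\varphi_i(u)+\varphi_i(v)}2\Big)+\frac{\psi_i(u)+\psi_i(v)}2=\mathbf a_i\Big(\frac{u+v}2\Big).\tag{10}
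$$

A mixed derivative at $u=v$ shows that $\varphi_i$ pulls $D^2\tilde{\mathbf a}_i$ back to $D^2\mathbf a_i$. For the same reason, the $W_i$-component of each $f$ preserves $D^2\mathbf a_i$. All these Hessians therefore take values in the span of the values of $D^2\mathbf a_i(0)$.

This span is a line. To see this, let $X\in\mathfrak h_i$ and take the mixed derivative of (5) at $x=y=z\in V_0$. It gives $N_X^\top G(z)=G(z)N_X^\top$. By irreducibility, the symmetric $W_i$-block of $G(z)$ is scalar. That block equals $\nabla F(z)^\top D^2\mathbf a_i(0)$, and the vectors $\nabla F(z)$ span $V_0$. Consequently,

$$
D^2\mathbf a_i(0)(S,T)=(S^\top T)(e_0+c_i)
$$

for some $c_i\in W_0$. The coefficient of $e_0$ is one because $G(0)=I$.

Thus $\mathbf a_i=(e_0+c_i)a_i$ and $\tilde{\mathbf a}_i=(e_0+c_i)\tilde a_i$, for scalar functions of the form $\|u\|^2/2+O(\|u\|^3)$. Equations (8) and (9) give (4) for both models, as well as property 3. By (10), $\varphi_i$ carries $J_{a_i}$ to $J_{\tilde a_i}$. Differentiating that identity in its second argument at zero gives (3). It remains to identify $a_i$ and $\tilde a_i$.

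**Step 4: the variance functions are quadratic.** Fix $i$, drop it from $W_i,a_i,\tilde a_i$, and put $k=\dim W$. For $X\in\mathfrak g_i$, let $\bar\xi,\bar\eta$ be its $W$-components. Substituting (9) in (5) and varying $x_0$ shows that

$$
(\bar\xi(u)+\bar\eta(v))^\top\nabla a\Big(\frac{u+v}2\Big)
$$

is a function of $u$ plus a function of $v$. Let $\hat X=\frac12\nabla^2a(u/2)\bar\xi(u)$ be the field $\bar\xi$ in the coordinate $m=\nabla a(u/2)$. Differentiating in $v$ at zero gives

$$
\hat X(m)=-\tfrac12\Sigma(m)\bar\eta(0)-D\bar\eta(0)^\top m+\text{constant}.\tag{11}
$$

The map $X\mapsto\hat X$ is a Lie algebra homomorphism, and $\hat X=N_Xm$ for $X\in\mathfrak h_i$. For $T\in W$ we have $\hat\alpha_T=\Sigma(m)T/2$ and, by (3), $\hat\beta_T=\tilde\Sigma(m)T/2$. Hence

$$
\tilde\Sigma(m)=\Sigma(m)-2M_m.\tag{12}
$$

In particular, $a\ne\tilde a$.

Let $\mathfrak l\subset\mathfrak{gl}(W)$ be the image of $\mathfrak h_i$. Expand $\Sigma=I+C_m+\sum_{j\ge2}\Sigma_j(m)$ in homogeneous terms. Applying (11) to $[X,\alpha_T]$, whose second component equals $N_X^\top T$ at zero, gives

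$$
D\Sigma_j(m)[Nm]=N\Sigma_j(m)+\Sigma_j(m)N^\top,\qquad N\in\mathfrak l,\quad j\ge2.\tag{13}
$$

The first prolongation $\mathfrak l^{(1)}$ is the space of homogeneous quadratic vector fields whose Jacobians lie in $\mathfrak l$. It contains the nonzero field $M_mm$.

We check that the complexification of $\mathfrak l$ is irreducible. The commutant of $\mathfrak l$ is closed under transposition, and its symmetric elements are scalar. Let $Z$ be a skew element of the commutant. In the totally symmetric form $R^\top M_ST$, moving $Z$ from any slot to another changes the sign. Moving it around all three slots shows that $M_{ZS}=0$ for every $S$, so $Z=0$. The commutant is therefore $\mathbb R$, as required.

Lemma 2 now applies when $k\ge2$. Suppose first that $\mathfrak l_{\mathbb C}$ contains $\mathfrak{sl}(W_{\mathbb C})$ or $\mathfrak{sp}(W_{\mathbb C})$. The symmetric powers $S^jW_{\mathbb C}$ are then irreducible and have distinct dimensions. By (13), $\Sigma_j$ is a module map $S^jW\to S^2W$. Schur's lemma gives $\Sigma_j=0$ for $j\ge3$ and $\Sigma_2=\kappa mm^\top$. Together with (12), this is case (S).

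In every other case, including $k=1$, we have $I\in\mathfrak l$. Taking $N=I$ in (13) shows that $\Sigma=I+C_m+Q_m$, with $Q_m$ quadratic in $m$. If $k=1$ or $Q=0$, this is again case (S).

**Step 5: the remaining case is Wishart.** We now have $k\ge2$, $Q\ne0$, $I\in\mathfrak l$, and $\dim\mathfrak l^{(1)}=k$. The common kernel of the $Q_m$ is $\mathfrak l$-invariant by (13), so it is zero.

By (11), the algebra $\mathfrak q=\{\hat X:X\in\mathfrak g_i\}$ consists of polynomial fields of degree at most two. It contains the Euler field $m$, so it contains the homogeneous parts of its elements. These include $T$, $C_mT=C_Tm$, and $Q_mT$.

If $\hat X$ is linear, then (11) forces $\bar\eta(0)=0$, and also $\bar\xi(0)=0$. By (7), $\hat X$ belongs to $\mathfrak l$. It follows that $C_T\in\mathfrak l$ and, after bracketing with constants, that the field $Q_mT$ lies in $\mathfrak l^{(1)}$. Counting dimensions gives

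$$
\mathfrak l^{(1)}=\{m\mapsto Q_mT:T\in W\}\subset\mathfrak q.
$$

Since $\mathfrak q$ has no cubic fields, any two elements of $\mathfrak l^{(1)}$ commute.

Define $S\circ T=M_ST$ and $P_m=2M_m^2-M_{m\circ m}$. Write $P_{m,m'}$ and $Q_{m,m'}$ for the symmetric polarizations. Both $m\circ m$ and $[m\circ m,M_Tm]=P_mT$ belong to $\mathfrak l^{(1)}$. Their commutation says that $M_mP_m=P_{m,m\circ m}$. The right side is symmetric, so $M_m$ commutes with $P_m$, and hence with $M_{m\circ m}$. This is the Jordan identity.

Orthogonal complements of ideals are ideals, and $M_T\ne0$ for $T\ne0$. Thus $W$ is an orthogonal sum of simple Jordan algebras. Each has a unit, as does every finite-dimensional simple real Jordan algebra (Albert, 1947). Let $e$ be the unit of $W$. Since $P_e=I$, the fields $P_mT$ also exhaust $\mathfrak l^{(1)}$.

The Jacobians of these fields span a Lie ideal $\mathfrak l'$ of $\mathfrak l$, which contains every $M_T$ and preserves every Jordan ideal. The projection $\Pi$ onto a simple summand is multiplication by its unit, so it is central in $\mathfrak l'$. Therefore $[[N,\Pi],\Pi]=0$ for $N\in\mathfrak l$. As $\Pi$ is a projection, $[N,\Pi]=0$, and irreducibility gives $\Pi=I$. Hence $W$ is simple. In particular, a symmetric operator commuting with all $M_m$ is scalar, because its eigenspaces are ideals.

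The two descriptions of $\mathfrak l^{(1)}$ give $Q_m=P_mH$ for a linear map $H$. Both $Q_e=H$ and $Q_{m,e}=M_mH$ are symmetric, so $H=\kappa I$.

Likewise, $C_mm=P_mb$ for some $b$. Polarization gives $C_m=M_{m\circ b}+[M_m,M_b]$. Since $C_m$ is symmetric, the commutator vanishes. Thus $M_b=\rho I$ for a scalar $\rho$, and

$$
\Sigma=I+\rho M_m+\kappa P_m,\qquad\tilde\Sigma=I+(\rho-2)M_m+\kappa P_m.
$$

The fields $\Sigma S$ and $\Sigma T$ commute. The linear part of their bracket is

$$
\rho^2[M_S,M_T]m+2\kappa(P_{m,T}S-P_{m,S}T)=(\rho^2-4\kappa)[M_S,M_T]m.
$$

The $M_T$ do not all commute, since otherwise they would all be scalar and $k=1$. Hence $\rho^2=4\kappa$. The same argument for $\tilde\Sigma$ gives $(\rho-2)^2=4\kappa$. Thus $\rho=1$ and $\kappa=1/4$.

Halve the product, and use $e$ and $P$ for the new unit and quadratic representation. Then $\Sigma(m)=P_{e+m}$ and $\tilde\Sigma(m)=P_{e-m}$. On a simple Euclidean Jordan algebra, an associative inner product is a multiple of the trace form, the trace-form gradient of $\log\det x$ is $x^{-1}$, and the derivative of inversion is $-P_{x^{-1}}$ (Faraut and Korányi, 1994, Chapters II–III). These are therefore the variance functions of the pair in (W). A variance function determines its normalized $a$, which completes the proof. ∎

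### A.2 Proof of Corollaries 1 and 2

If $\Theta$ is not exceptional, then $K=0$ in Theorem 1. In standard position, $\phi$ is then the identity and $\tilde\Theta$ has the law of $\Theta$. Analyticity extends the conclusion about $\phi$ to all of $U$.

Conversely, let $\Theta=(Z,Y)$ be exceptional. If $a(u)=\|u\|^2/2$, replace the coordinates of $Y$ by conditionally independent centered Poisson variables with variance $\lambda(Z)$. Otherwise, after a small tilt, centering by a multiple of $\lambda(Z)$, and rescaling, we may assume $\nabla^3a(0)\ne0$. We then replace $Y$ by $-Y$. In either case we obtain a block, and the sufficiency argument gives a nonaffine isometry. This proves Corollary 1.

For Corollary 2 we use the classification of Casalis (1996). Up to affine maps and convolution powers, there are $2k+4$ simple quadratic families on $\mathbb R^k$. Three are the product Poisson, multinomial, and negative multinomial families. Each of the others has a continuous coordinate, and so has no atoms. Wishart laws have no atoms either, since their trace is gamma distributed.

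Let $\Theta$ be discrete and exceptional. Conditioning on an atom of $Z$ with $\lambda(Z)>0$ identifies $a$ with one of the three discrete types. After replacing $Y$ by $M(Y-\lambda(Z)w)$ for suitable $M$ and $w$, its conditional law is product Poisson, multinomial, or negative multinomial, with size proportional to $\lambda(Z)$. A multinomial size $n$ is necessarily an integer, because a moment generating function equal to $(1-p+pe^u)^n$ must be entire.

Conditioning further on all but the first coordinate of $Y$ gives one of the three stated laws. These conditional forms are preserved by tilting. Conversely, each has conditional cumulant function $n(Z)$ times that of a Morris family, so it is exceptional.

Finally, a line meets an ellipsoid in at most two points. An exceptional law on an ellipsoid must therefore be binomial with $n(Z)\le1$. It then lies on the hyperplanes $Y=0$ and $Y=1$. ∎

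### A.3 Proof of Theorem 2

**Positivity of $\sigma_r$.** Suppose $\Theta$ is exceptional. A nonaffine isometry supplies a field $\xi_T=(f,\xi)$ as in Step 1, with $\xi$ nonconstant. Since $\Theta$ is bounded, (6) extends it analytically to the whole space. Equation (5) then says that $\mathcal R_{\xi,f}=0$, so $\sigma_r=0$.

Conversely, suppose $\sigma_r=0$. Choose $(\xi_n,f_n)$ with $\|\mathcal R_{\xi_n,f_n}\|_{C^1}\to0$ and $\max\|D\xi_n\|=1$, attained at $o_n$. Subtract constants so that $\xi_n$ and $f_n$ vanish at $o_n$. Along a subsequence, $o_n\to o$ and $D\xi_n(o_n)\to N\ne0$. Subtracting the $y$-gradients of $\mathcal R_{\xi_n,f_n}$ at $(x,o_n)$ and $(o_n,o_n)$ shows that $\xi_n$ converges uniformly to

$$
\xi(x)=2\Big\{\nabla^2A\Big(\frac{x+o}2\Big)\Big\}^{-1}N^\top\Big\{\nabla A\Big(\frac{x+o}2\Big)-\nabla A(o)\Big\}.
$$

Evaluating the residual at $(x,o_n)$ shows that $f_n\to f=-\xi^\top\nabla A((x+o)/2)$. Thus $\mathcal R_{\xi,f}=0$, with $\xi$ analytic and nonconstant.

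Choose $T$ with $\zeta=\partial_T\xi\not\equiv0$. Differentiating along $(T,-T)$ gives

$$
(\zeta(x)+\zeta(y))^\top\nabla A\Big(\frac{x+y}2\Big)=-\partial_Tf(x)-\partial_Tf(y).
$$

On the diagonal this says $\partial_Tf=-\zeta^\top\nabla A$. Hence the flow of $\zeta$ preserves $J_A$.

If $\Theta$ were not exceptional, this flow would be affine, say $x\mapsto M_tx+b_t$. The function $A(M_tx+b_t)-A(x)$ has zero Jensen gap, so it is affine, with gradient $w_t$. By uniqueness of Laplace transforms, $\theta\mapsto M_t^\top\theta-w_t$ maps the atoms of $\Theta$ to atoms. A continuous path in a countable set is constant, so every atom is fixed. Thus $M_t=I$ and $w_t=0$, and injectivity of $\nabla A$ gives $b_t=0$. This contradicts $\zeta\not\equiv0$.

**An analytic interpolant.** Put $\epsilon=\epsilon_h+\sqrt{\epsilon_p/p_{\min}}$ and $\eta=\epsilon+e^{-c/\sqrt\delta}$. We may assume $\eta^\alpha/\sigma_r$ is smaller than a suitable constant, since otherwise boundedness proves the claim.

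On bounded sets, the Hessians of $A$ and $\tilde A$ are bounded above and below. Both functions extend holomorphically, with uniform bounds, to a complex neighborhood of fixed width. By (2),

$$
|J_{\tilde A}(\tilde E_v,\tilde E_w)-J_A(E_v,E_w)|\le C\epsilon.\tag{14}
$$

Fix a small constant $\tau$, and assume $\epsilon,\delta\le\tau^3$. Choose tokens whose embeddings $x_0,\dots,x_s$ are within $\delta$ of $0,\tau e_1,\dots,\tau e_s$. Let $\tilde x_l$ be their embeddings in the second model. With $u_l=(x_l-x_0)/\tau$, define

$$
\begin{aligned}
\Psi_l(x)&=\frac4\tau\{J_A(x,x_0)+J_A(x_0,x_l)-J_A(x,x_l)\}\\
&=\int_0^1\!\!\int_0^1(x-x_0)^\top\nabla^2A\Big(x_0+\frac{t(x-x_0)+t'\tau u_l}2\Big)u_l\,dt\,dt'.
\end{aligned}
$$

Define $\tilde u_l$ and $\tilde\Psi_l$ likewise. By (14), the $\tilde u_l$ are bounded. Comparing $\Psi_l(x_j)$ with $\tilde\Psi_l(\tilde x_j)$ gives

$$
\tilde u_j^\top\nabla^2\tilde A(\tilde x_0)\tilde u_l=u_j^\top\nabla^2A(x_0)u_l+O(\tau).
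$$

For small $\tau$, the matrices $D\Psi(x_0)$ and $D\tilde\Psi(\tilde x_0)$ therefore have bounded inverses.

By the inverse function theorem, $\hat\phi=\tilde\Psi^{-1}\circ\Psi$ is holomorphic on a complex ball of fixed radius about zero, with $\hat\phi$ and $(D\hat\phi)^{-1}$ bounded. Take $r$ small compared with this radius. For $E_v\in\mathcal Q_r$, equation (14) places $\tilde E_v$ in the neighborhood where $\tilde\Psi$ is inverted, and gives $\|\tilde E_v-\hat\phi(E_v)\|\le C\epsilon$.

**Alignment in the cube.** The function $R(x,y)=J_{\tilde A}(\hat\phi(x),\hat\phi(y))-J_A(x,y)$ is $O(\epsilon)$ on pairs of embeddings in $\mathcal Q_r$. Lemma 3 gives $\|R\|_{C^2}\le C\eta\log^4(1/\eta)$.

For a unit vector $T$, put $\xi=(D\hat\phi)^{-1}T$ and $f=\xi^\top\nabla(\tilde A\circ\hat\phi-A)$. Then

$$
\mathcal R_{\xi,f}=2\{\xi(x)^\top\nabla_x-\xi(y)^\top\nabla_y\}R.
$$

Since $D^2\hat\phi(\xi,\cdot)=-D\hat\phi\,D\xi$, the definition of $\sigma_r$ yields

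$$
\max_{\mathcal Q_r}\|D^2\hat\phi\|\le C\eta_1,\qquad\eta_1=\sigma_r^{-1}\eta\log^4(1/\eta).
$$

With $M=D\hat\phi(0)$ and $b=\hat\phi(0)$, we obtain $\tilde E_v=ME_v+b+O(\eta_1)$ whenever $E_v\in\mathcal Q_r$.

**Extension to every token.** Make an affine change of the second model so that $M=I$, $b=0$, and $\tilde A-A$ has zero value and gradient at the origin. All bounds change only by constant factors. Put $\eta_2=\eta_1\log^4(1/\eta_1)$.

Applying Lemma 3 to $J_{\tilde A}-J_A$ and taking mixed derivatives gives $\|\nabla^2\tilde A-\nabla^2A\|\le C\eta_2$ on $\mathcal Q_r$. Hence $h=e^{\tilde A}-e^A$ is $O(\eta_2)$ there.

The function $h$ is the Laplace transform of a signed measure with bounded support and bounded total variation. On any fixed ball, its Taylor polynomial of degree $n$ approximates it within $C^n/n!$ in $C^1$. The $C^1$ norm of a degree-$n$ polynomial on that ball is at most $C^n$ times its maximum on $\mathcal Q_r$. Thus $\|h\|_{C^1}\le C^n(\eta_2+1/n!)$ on the ball.

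Choose the least $n$ with $n!\ge1/\eta_2$. Then $n=o(\log(1/\eta_2))$. For each $\alpha'\in(0,1)$ we obtain

$$
\|\nabla\tilde A-\nabla A\|\le C\eta_2^{\alpha'}
$$

on a ball containing all the embeddings.

For any token $v$, apply Lemma 3 to $y\mapsto J_{\tilde A}(\tilde E_v,y)-J_A(E_v,y)$, which is $O(\eta_1)$ at the embeddings in $\mathcal Q_r$. Its gradient at zero gives

$$
\|\nabla\tilde A(\tilde E_v/2)-\nabla A(E_v/2)\|\le C\eta_2.
$$

Strong convexity of $A$ now gives $\|\tilde E_v-E_v\|\le C\eta_2^{\alpha'}$. Since $\eta_2\le C\eta_1^{\alpha'}$ and $\eta_1\le C\eta^{\alpha'}/\sigma_r$, the choice $\alpha'=\alpha^{1/3}$ completes the proof. ∎

### A.4 Supplemental Lemmas

**Lemma 1.** *Under Assumption 1, $\phi$ is analytic and $D\phi^\top\nabla^2\tilde A(\phi)D\phi=\nabla^2A$.*

*Proof.* By strict convexity, $J_{\tilde A}(p,\cdot)$ increases strictly along every ray from $p$. It is therefore bounded away from zero outside each small ball about $p$. Equation (1) then makes $\phi$ continuous. It is injective because $J_A>0$ off the diagonal, so its image is open by invariance of domain.

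Fix $o\in U$. As $y$ varies, the gradients of $J_{\tilde A}(\cdot,\phi(y))$ at $\phi(o)$ fill an open set. Choose $y_1,\dots,y_s$ for which these gradients are independent. The functions $J_{\tilde A}(\cdot,\phi(y_l))$ are analytic coordinates near $\phi(o)$. In these coordinates, $\phi(x)$ equals $(J_A(x,y_l))_l$, which is analytic. The mixed derivative of (1) on the diagonal gives the last assertion. ∎

The next result is classical. It is due to Cartan and to Kobayashi and Nagano (1964–1965); see also Merkulov and Schwachhöfer (1999, Table 5).

**Lemma 2.** *Let $\mathfrak l\subset\mathfrak{gl}(V)$ be a complex Lie algebra acting irreducibly, with $\dim V\ge2$ and $\mathfrak l^{(1)}\ne0$. Then $\mathfrak l$ contains $\mathfrak{sl}(V)$, or contains $\mathfrak{sp}(V)$ for some symplectic form, or contains the identity and satisfies $\mathfrak l^{(1)}\cong V^*$.*

**Lemma 3.** *Let $g$ be holomorphic and bounded by $C_0$ on a fixed complex neighborhood of a real cube $\mathcal Q$. Suppose $|g|\le C_0\eta$ on a $C_0\delta$-dense subset of $\mathcal Q$. There are $c,C>0$, depending only on the cube, the neighborhood, and $C_0$, such that*

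$$
\|g\|_{C^2(\mathcal Q)}\le C\eta\log^4(1/\eta)\qquad\text{whenever }e^{-c/\sqrt\delta}\le\eta\le1/2.
$$

*Proof.* The Chebyshev coefficients of $g$ decay geometrically. Truncation gives a polynomial $p$ of degree $n\le C\log(1/\eta)$ with $\|g-p\|_{C^2(\mathcal Q)}\le\eta$. Markov's inequality gives $\|\nabla p\|_\infty\le Cn^2\|p\|_\infty$, and hence

$$
\|p\|_\infty\le C\eta+Cn^2\delta\|p\|_\infty.
$$

For small $c$, we have $Cn^2\delta\le1/2$, so $\|p\|_\infty\le C\eta$. Two further applications of Markov's inequality give $\|p\|_{C^2}\le Cn^4\eta$. ∎
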